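# Regression errors perform hindsight in black-box dynamics Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds for value-based and black-box dynamics Reinforcement Learning (RL) are carried over to practical algorithms on the premise that exact value functions, or the true simulator, are at least as useful as learned ones. We show that this premise fails by an exponential factor on the hard problems of Pinon, Jungers and Delvenne. We then identify the mechanism, in problems that reward a single goal state for which one rewarded episode is available. For least squares with a quadratic penalty, the policy gradient of the critic is exactly a nonnegative multiple of the action that an inverse dynamics model predicts at the goal. When the inverse models are linear in features of bounded leverage, temporal-difference learning therefore estimates relative advantages efficiently, however small the true values are. Finally, on monotone problems with binary outcomes, polynomially many rollouts suffice for every ReLU critic, of any depth and width, that nearly minimizes its loss under inverse-polynomial weight decay. Without weight decay, the optimal critic gives no signal for exponentially many rollouts.

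## 1 Introduction

Much of the theory of RL compares classes of methods. A recurring comparison opposes methods that only propagate values to methods that also exploit the structure of the transitions.

Sun et al. (2019) proved an exponential gap of this kind. Their lower bound covers methods that observe states through optimal Q-functions and policies. Pinon et al. (2025a) extended it to *black-box dynamics* methods, which may also generate transitions at will. In their problems, one branch displays a goal state for free and another requires a hidden sequence of actions to reach it. A *hindsight* method solves these problems easily: it learns to predict actions from the state eventually reached, then queries this inverse model at the goal. Further barriers appear in Pinon et al. (2025b).

Two informal steps connect the theorems of Pinon et al. (2025a) to practice. Methods that sample from a learned model are placed in the class by substituting the true simulator for that model (their Section 3). The restriction to optimal Q-functions is defended on the ground that Q-learning should have no need for incorrect ones (their Appendix B.4). Both steps assume that removing a learner's errors cannot hurt it.

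In this work we ask: **can the errors of an ordinary value regression do the work of the inverse model?** They can, and we prove four results.

1. Affine fitted Q-iteration solves one of the two hard families in polynomial time. It solves the other when run on a learned model. It needs exponentially many episodes if it is given the optimal Q-function as an extra feature, or the true simulator.
2. With a quadratic penalty, the gradient of a least-squares critic is proportional to the hindsight prediction, on every dataset. A sign version holds for every squared seminorm.
3. With linear inverse models and bounded leverage, one-step temporal-difference (TD) learning estimates relative advantages. Nothing is assumed about the representability of rewards or values.
4. On monotone problems, which include both families, near-optimal deep ReLU critics with small weight decay point to the optimal actions. This holds although they can represent the reward exactly.

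Useful errors have been noticed before. Razin et al. (2025) and Shang et al. (2026) construct inaccurate rewards that accelerate policy gradient. Banerjee & Gopalan (2023) give conditions under which misspecified values are harmless. Bastankhah et al. (2025) find an implicit goal-similarity reward in contrastive RL, whose critic already takes future states as input.

Our work differs in two ways. The errors are those of plain regression on observed rewards, with no designed proxy and no goal-conditioned component. They also lead to finite-sample guarantees, with an exponential gain over exact values. We do not contradict the formal theorems of Pinon et al., only the two informal steps.

Section 2 recalls the problems and Section 3 defines the methods. Section 4 states the results and Section 5 their limits. Appendix A contains the proofs, and Appendix B compares the techniques with earlier work.

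## 2 Preliminaries

**Notation.** We write $x_+=\max(x,0)$, $\oplus$ for addition modulo 2, and $C$ for a sufficiently large absolute constant. Actions are binary, and $\sigma_t=2a_t-1$.

A *goal problem* is a finite-horizon Markov Decision Process with finitely many states $x_t\in\mathbb R^n$ at each step, a distinguished step $T$, and a goal $g$. We call $z=x_T$ the *outcome*. The return of an episode is $r=\mathbf 1(z=g)$.

**The two families.** The problems of Pinon et al. (2025a) have a hidden word $b\in\{0,1\}^m$ and $T=m+2$. States have the form $x=(x^a,x^u,x^d,x^c)\in\{0,1\}^{m+m+m+1}$. The first transition selects one of two branches with equal probability.

- On the left branch, $x_t=0$ for $1\le t<T$, and the outcome is $g=(0,\mathbf 1,0,0)$.
- On the right branch, $x_1=(0,0,0,1)$, and action $a_t$ is written into coordinate $t$ of $x^a$ for $1\le t\le m$. The outcome is $(0,\mathbf 1-e,e,0)$, where $e=a\oplus b$.

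In the *immediate family*, the outcome is final and the reward is paid on entering it. In the *delayed family*, the reward is paid on one more transition, into a fixed final state.

Two lower bounds of order $2^m$ are proved there. Their Theorem 4.1 concerns the immediate family, for methods that see states through permutation-symmetric functions of a dataset of non-final states. Their Theorem B.3 concerns the delayed family, for methods that see states through optimal Q-functions and policies.

## 3 Formalization of regression-based RL methods

**Fitted Q-iteration.** Sample $N$ episodes with uniform actions, and record a transition for both actions at each visited non-final state. Going backward in time, fit $Q_t(\cdot,a)$ to the targets

$$\text{reward}+\max_{a'}Q_{t+1}(x',a')$$

by affine least squares, taking the minimum-norm solution. Final states have value zero. Output the greedy policy.

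**A critic and its gradient.** The second method applies to any goal problem in which one rewarded episode has been seen. In the two families, the left branch supplies this episode.

> **Algorithm 1.** Input: a state $s$, the outcome $g$ of a rewarded episode, a class $\mathcal H$ and a penalty $\Omega$.
>
> 1. Draw $N$ independent rollouts from $s$ with uniform actions. Write $\hat{\mathbb E}$ for the average over them.
> 2. Fit a critic $V$ by minimizing over $\mathcal H$
> $$J(f)=(1-f(g))^2+\hat{\mathbb E}\,(r-f(z))^2+\Omega(f).$$
> 3. Compute $G_t=\hat{\mathbb E}[\sigma_tV(z)]$ and recommend $a_t=\mathbf 1(G_t>0)$.

Up to a factor 2, $G_t$ is the REINFORCE gradient for the logit of action $t$, with the return replaced by $V(z)$. With a delayed reward, this is a multi-step actor-critic update. With an immediate reward, $V$ is a learned reward model.

The regression never sees an action, and the actor sees an outcome only through the scalar $V(z)$. We set

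$$\rho=1-V(g)+\hat{\mathbb E}\,r.$$

When no rollout succeeds, $\rho$ is the critic's error at the goal.

**Hindsight.** The hindsight method with the same class and penalty minimizes

$$I_t(h)=\hat{\mathbb E}\,(\sigma_t-h(z))^2+\Omega(h)$$

and acts according to the sign of $h(g)$. This is a least-squares counterpart of Algorithm 3 of Pinon et al. (2025a).

## 4 Main theorems: regression errors remove the limitation

We start with the two families.

**Theorem 4.1.** *Let $\delta\in(0,1)$.*

1. *On the delayed family, fitted Q-iteration with $N\ge Cm^2\log(2m/\delta)$ outputs an optimal policy with probability at least $1-\delta$.*
2. *On the immediate family, learn a model from the same data by affine least squares. It predicts $x_{t+1}$ from $x_t$ for each action and each $t\ge1$, and the reward from the outcome. Use the model only to regenerate the transitions from the logged states at steps $t\ge1$. Fitted Q-iteration on these transitions has the same guarantee.*
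3. *In claim 1, add at step $T$ the feature $\mathbf 1(x=g)$, which is the optimal Q-function there. Or, in claim 2, replace the learned model by the true simulator. In either case, for every $N$ there is a word $b$ on which the success probability is at most $(N+1)2^{-m}$.*

No affine function fits the reward. The fit therefore assigns unequal values to failed episodes, and these values increase with every correct action. The backups propagate this incorrect reward, whose maximizer is $b$.

The method in claim 1 is a black-box dynamics method in the sense of Definition 3.2 of Pinon et al. (2025a). Every state it evaluates is non-final, and minimum-norm least squares commutes with permutations of the coordinates.

**Duality.** The next theorem explains this success, and assumes nothing about the dynamics.

Let $\mathcal H$ be a finite-dimensional vector space containing a function that is nonzero at $g$. Let $\Omega(f)=\|f\|^2$ for a seminorm on $\mathcal H$. This covers ordinary least squares, ridge and squared $\ell_1$ penalties. It also covers kernel methods, since only the values at $N+1$ points matter.

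**Theorem 4.2.** *On every dataset, $\rho\ge0$ and the following hold for every $t$.*

1. *If $\Omega$ is a quadratic form, then every minimizer $h$ of $I_t$ satisfies*
$$G_t=\rho\,h(g).$$
*Moreover, $\rho>0$ if and only if all these minimizers agree at $g$.*
2. *For any seminorm, if every $h$ with $I_t(h)\le4\min I_t$ has $h(g)>0$, then $G_t>0$. The same holds with both signs reversed. The constant 4 cannot be lowered.*

With a quadratic penalty, the two methods thus take the same action whenever the hindsight prediction is well defined. When no rollout succeeds, the whole learning signal is proportional to the critic's error at the goal.

**Temporal differences.** The effect survives one-step bootstrapping and stochastic transitions.

Let $s$ be a state at step $t<T$, and let $\mathcal H_{t+1},\dots,\mathcal H_T$ be vector spaces of functions containing the constants. Fit $V_T$ over $\mathcal H_T$ as in Algorithm 1, with $\Omega=0$. For $\tau=T-1,\dots,t+1$, let $V_\tau\in\mathcal H_\tau$ be a least-squares fit of $V_{\tau+1}(x_{\tau+1})$ from $x_\tau$ on the rollouts. Set

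$$G^{\rm TD}=\hat{\mathbb E}[\sigma_tV_{t+1}(x_{t+1})].$$

Below, $\mathbb E$ refers to one uniform rollout from $s$, and $Q$ is the true Q-function of the uniform policy.

**Theorem 4.3.** *Assume that $g$ is reachable from $s$, and that:*

- *for $t<\tau\le T$, the inverse model $h_\tau(x)=\mathbb E[\sigma_t\mid x_\tau=x]$ agrees with an element of $\mathcal H_\tau$ on the states reachable from $s$;*
- *$\dim\mathcal H_T\le D$, and $f(z)^2\le\kappa\,\mathbb Ef^2$ for all $f\in\mathcal H_T$ and all outcomes $z$ reachable from $s$ (leverage at most $\kappa$).*

*Let $\varepsilon,\delta\in(0,1)$ and $N\ge8\kappa T\varepsilon^{-2}\log((D+2)/\delta)$. With probability at least $1-\delta$, we have $\rho>0$ and*

$$\left|\frac{G^{\rm TD}}{\rho}-\frac{Q(s,1)-Q(s,0)}{Q(s,1)+Q(s,0)}\right|\le\varepsilon .$$

The bound does not involve the probability of reaching $g$. Estimating the same ratio from true returns alone requires seeing a successful rollout.

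Suppose that the dynamics from $s$ is deterministic, and that the assumptions hold at every later state from which $g$ is reachable. Following the sign of $G^{\rm TD}$ at each step, with $\varepsilon=1/2$, then reaches $g$ with probability at least $1-T\delta$. Indeed, the ratio is $\pm1$ whenever only one action keeps $g$ reachable. On the right branch of the two families, affine functions satisfy the assumptions with $\kappa=m+1$.

**Deep critics.** One might expect the effect to vanish once the class contains the true reward. We show that weight decay preserves it.

Take for $\mathcal H$ the fully connected ReLU networks with $L\ge2$ weight matrices, any fixed positive widths and a linear output. Take $\Omega=\lambda\sum_l\|W_l\|_F^2$, with unpenalized biases. For binary outcomes, write $d(z)=z\oplus g$.

**Definition 4.4.** A goal problem with $g$ and all outcomes in $\{0,1\}^n$ is *monotone at $s$* if the following holds for some $m\ge2$ and $b\in\{0,1\}^m$. Let $a_1,\dots,a_m$ be the first actions from $s$, and let $e=a\oplus b$. Then $d(z)$ is a function of $e$ and of exogenous noise, it is coordinatewise nondecreasing in $e$, and each $e_t$ is one of its coordinates.

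Playing $b$ is then optimal from $s$. Both families are monotone at the first state of the right branch. In general, the remaining coordinates may be arbitrarily complex noisy monotone functions of $e$.

**Theorem 4.5.** *Consider Algorithm 1 with these networks.*

1. *Let $\lambda>0$. On any binary dataset, $J$ has a minimizer. Every minimizer agrees, at $g$ and at all sampled outcomes, with a single neuron*
$$f_{v,u}(z)=(v-\langle u,d(z)\rangle)_+,\qquad v\in[0,1],\quad u\in\mathbb R^n_{\ge0}.$$
2. *Let the problem be monotone at $s$, and let*
$$0<\lambda\le\frac1{64Ln^{1/L}},\qquad\varepsilon=\frac{\lambda}{1600n^3},\qquad N\ge C\,\frac{n^2+\log(1/\delta)}{\varepsilon^2}.$$
*With probability at least $1-\delta$, every network $V$ with $J(V)\le\min J+\varepsilon^2$ satisfies $(2b_t-1)G_t\ge3\varepsilon$ for all $t\le m$, and one such network can be computed in polynomial time. Algorithm 1 then recommends $b$.*
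3. *If instead $\lambda=0$ on a monotone problem, then with probability at least $1-N2^{-m}$, every minimizer gives $G_t=0$ for all $t$.*

The proof shows that any network is dominated by one neuron that measures a weighted Hamming distance to the goal. Weight decay forces this neuron to remain positive on some failures. Optimality then prevents it from ignoring a coordinate on which those failures often differ from the goal. We have not optimized the exponents.

## 5 RL methods that keep the limitation

**Exact values.** The mechanism needs a residual, and it needs the goal to be an input of a regression. It is absent when the actor uses exact values, and when final states are assigned value zero and only observed rewards are used. In particular, our results are consistent with the experiments of Pinon et al. (2025a) on the immediate family.

**Nonconvex inverse models.** Theorem 4.2 concerns convex regression. Outside that setting, hindsight can beat every critic in Algorithm 1.

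**Proposition 5.1.** *Let the outcome of $m$ actions be $z=g\oplus A(a\oplus b)$, where $A$ is a uniformly random invertible matrix over $\mathbb F_2$.*

1. *Gaussian elimination on $m+1+\lceil\log_2(1/\delta)\rceil$ rollouts finds $b$ with probability at least $1-\delta$.*
2. *Let $V$ be computed in any way from $g$ and from the outcomes and rewards of $N$ rollouts. The probability that $(2b_t-1)G_t>0$ for all $t$ is at most $N^42^{-m}+4(11/12)^m$.*

**Cases left open.** Theorem 4.5 concerns near-global minimizers and multi-step returns. We do not prove that gradient descent finds these minimizers. We also do not analyze deep Q-learning with one network shared across time steps.

## 6 Conclusion

A value regression that has seen the goal, and does not fit it exactly, transfers part of the goal's reward to failed episodes. For least squares with a quadratic penalty, the resulting weights are those an inverse model would use to predict the action at the goal. For ReLU networks with weight decay on binary outcomes, they come from a learned distance to the goal. A lower bound proved for exact values or an exact simulator therefore does not, by itself, constrain the corresponding learned method.

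## A Proofs

### A.1 Proof of Theorem 4.1

Put $\chi_i=1-2e_i$ and $\phi=(1,\chi_1,\dots,\chi_m)$. On reachable outcomes, affine functions are exactly the linear functions of $\phi$, and $\phi(g)=\mathbf 1$.

Let $M$ and $N'$ count the left and right episodes, and let $\hat\Sigma$ be the average of $\phi\phi^\top$ over the right ones. Its diagonal entries equal 1, and each other entry is an average of independent uniform signs. By Hoeffding's inequality, with probability at least $1-\delta$, we have $M\ge1$, $N'\ge N/3$, and all off-diagonal entries at most $1/(3m)$ in absolute value. We work on this event.

Then $\|I-\hat\Sigma\|_{\infty\to\infty}\le1/3$. By the Neumann series, $\hat\Sigma$ is invertible and $w=\hat\Sigma^{-1}\mathbf 1$ satisfies $\|w-\mathbf 1\|_\infty\le1/2$. Since $\hat\Sigma$ is invertible and $M\ge1$, the sampled states affinely span the reachable states at each step $1\le t\le T$.

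*Claim 1.* At step $T$, both actions have the same data and hence the same fit $V=\langle\alpha,\phi\rangle$. If $k$ right episodes succeed, the normal equations read

$$N'\hat\Sigma\alpha=\rho'\mathbf 1,\qquad\rho'=M(1-V(g))+k.$$

So $\alpha=\rho'w/N'$. If $\rho'\le0$, then $V(g)\le0$ and thus $\rho'\ge M>0$, a contradiction. Hence every $\alpha_i$ is positive.

We show by backward induction, for $1\le t\le m+1$, that $Q_t=V(g)$ on the left branch and

$$Q_t(x,a_t)=\alpha_0+\sum_{1\le i\le\min(t,m)}\alpha_i\chi_i+\sum_{t<i\le m}\alpha_i$$

on the right branch. The regression targets have these values: directly for $t=m+1$, and by the induction hypothesis and positivity of $\alpha$ for smaller $t$. For a fixed action, the values are affine in $x$, because $x^c$ separates the branches. The fit is therefore exact on the sample, and by spanning it is exact on all reachable states.

Since $\alpha_t>0$, the greedy action at step $t\le m$ is $b_t$.

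*Claim 2.* For a fixed action, each transition with $t\ge1$ is affine. For $t\le m$, it adds $a_tx^c$ to coordinate $t$ of $x^a$. For $t=m+1$, it produces the outcome with $e_i=x^a_i$ if $b_i=0$, and $e_i=x^c-x^a_i$ otherwise.

By spanning, the learned transitions are exact on reachable states. The learned reward is the function $V$ above. The induction of claim 1 applies unchanged.

*Claim 3.* With the extra feature, the fit at step $T$ equals the reward on every sampled outcome. In both variants, the targets at step $T-1$ are therefore the true returns.

Let $\pi_0$ be the policy obtained for the steps before $T$ when all right-branch targets at step $T-1$ are set to zero. It does not depend on $b$. The actual output agrees with $\pi_0$ on these steps unless a sampled episode plays $b$. For uniform $b$, this has probability at most $N2^{-m}$. Finally, $\pi_0$ is optimal for at most one word. Averaging over $b$ gives the claim. ∎

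### A.2 Proof of Theorem 4.2

Let $q(f)=\hat{\mathbb E}f^2+\|f\|^2$ and $\bar r=\hat{\mathbb E}r$. The function $\sqrt q$ is a seminorm. Passing to the quotient by its kernel shows that $\min I_t$ and

$$\nu^2=\min\{q(f):f(g)=1\}$$

are attained. Since $r=\mathbf 1(z=g)$,

$$J(f)=1+\bar r+f(g)^2-2(1+\bar r)f(g)+q(f).$$

Minimizing first at fixed $f(g)$ gives $V=ck$, where $k(g)=1$, $q(k)=\nu^2$ and

$$c=\frac{1+\bar r}{1+\nu^2}>0,\qquad\rho=1+\bar r-c=c\nu^2\ge0.\tag{1}$$

*Claim 1.* Let $\langle\cdot,\cdot\rangle$ be the symmetric bilinear form of $\Omega$, and let $h$ minimize $I_t$. Differentiate $J$ at $V$ in direction $h$, and $I_t$ at $h$ in direction $V$. This gives

$$\rho\,h(g)=\hat{\mathbb E}[Vh]+\langle V,h\rangle=\hat{\mathbb E}[\sigma_tV]=G_t.$$

The minimizers of $I_t$ form a coset of the kernel of $q$. They agree at $g$ exactly when every element of this kernel vanishes at $g$, that is, when $\nu>0$. By (1), this is equivalent to $\rho>0$.

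*Claim 2.* The right derivative of $J$ at $V$ in any direction $h$ is nonnegative. By the triangle inequality,

$$\rho\,h(g)\le\hat{\mathbb E}[Vh]+\|V\|\,\|h\|.$$

Let $h$ minimize $I_t$, so that $h(g)>0$, and suppose that $G_t\le0$. By Cauchy–Schwarz,

$$c\nu^2h(g)\le G_t+\hat{\mathbb E}[V(h-\sigma_t)]+\|V\|\,\|h\|\le\sqrt{q(V)\,I_t(h)}=c\nu\sqrt{I_t(h)}.$$

Hence $\nu h(g)\le\sqrt{I_t(h)}$, which also holds trivially when $\nu=0$. The function $h'=h-h(g)k$ vanishes at $g$, and Minkowski's inequality gives

$$\sqrt{I_t(h')}\le\sqrt{I_t(h)}+\nu h(g)\le2\sqrt{I_t(h)}.$$

This contradicts the hypothesis. Replacing $\sigma_t$ by $-\sigma_t$ gives the reversed statement.

For the constant, take one failed rollout with $\sigma_t=1$. Write $x=f(z)$ and $y=f(g)$, and let $\Omega(f)=\lambda(|x|+|y-x|)^2$. At $y=1$, the function $q$ is minimized only at $x=0$, so $G_t=0$. The minimum of $I_t$ is $\lambda/(1+\lambda)$, whereas its minimum over $y\le0$ is $4\lambda/(1+4\lambda)$. The ratio tends to 4 as $\lambda\to0$. ∎

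### A.3 Proof of Theorem 4.3

We use the matrix Chernoff bound (Tropp, 2012). For $N$ i.i.d. vectors $\phi$ in dimension at most $D$, with $\mathbb E\phi\phi^\top=I$ and $\|\phi\|^2\le\kappa$, it gives $\hat{\mathbb E}\phi\phi^\top\succeq I/2$ except with probability at most $De^{-N/(8\kappa)}$.

Apply it to an orthonormal basis of $\mathcal H_T$ restricted to the reachable outcomes, and call the resulting event $\mathcal E$. On $\mathcal E$, every $f\in\mathcal H_T$ satisfies $f(g)^2\le2\kappa\,\hat{\mathbb E}f^2$. Thus $\nu^2\ge1/(2\kappa)$, and (1) gives $\rho>0$ and $\hat{\mathbb E}V_T^2=\rho^2/\nu^2$. Each backup is an orthogonal projection of the vector of sampled values, so

$$\hat{\mathbb E}V_\tau^2\le2\kappa\rho^2\qquad(t<\tau\le T).\tag{2}$$

Below, $V_\tau$ and $h_\tau$ are evaluated at $x_\tau$, and we set $h_t=\sigma_t$. The normal equations in direction $h_\tau$ give

$$\hat{\mathbb E}[V_\tau h_\tau]=\hat{\mathbb E}[V_{\tau+1}h_\tau]\quad(t<\tau<T),\qquad\hat{\mathbb E}[V_Th_T]=\rho\,h_T(g).$$

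Telescoping yields

$$G^{\rm TD}=\rho\,h_T(g)+\sum_{\tau=t+1}^T\xi_\tau,\qquad\xi_\tau=\hat{\mathbb E}[V_\tau(h_{\tau-1}-h_\tau)].$$

Let $\mathcal G_\tau$ be generated by the states of all rollouts at steps $\tau,\dots,T$. The event $\mathcal E$, the number $\rho$, the sampled values of $V_\tau$, and all $\xi_{\tau'}$ with $\tau'>\tau$ are $\mathcal G_\tau$-measurable.

By the Markov property, $h_\tau=\mathbb E[\sigma_t\mid x_\tau,\dots,x_T]$ for $\tau>t$. Given $\mathcal G_\tau$, the $N$ values of $h_{\tau-1}$ are therefore independent, lie in $[-1,1]$, and have means $h_\tau$. On $\mathcal E$, Hoeffding's lemma and (2) give, for every real $\gamma$,

$$\mathbb E\big[e^{\gamma\xi_\tau/\rho}\mid\mathcal G_\tau\big]\le e^{\gamma^2\kappa/N}.$$

Condition successively on $\mathcal G_{t+1},\dots,\mathcal G_T$ and optimize over $\gamma$. The probability that $\mathcal E$ holds and $|\sum_\tau\xi_\tau|>\varepsilon\rho$ is at most $2e^{-N\varepsilon^2/(4\kappa T)}$. With the stated $N$, the two failure probabilities sum to at most $\delta$.

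Finally, Bayes' rule gives

$$h_T(g)=\frac{Q(s,1)-Q(s,0)}{Q(s,1)+Q(s,0)}.\qquad∎$$

### A.4 Proof of Theorem 4.5

Here $\|\cdot\|$ is the Euclidean norm. For $v\in[0,1]$ and $u\ge0$, define

$$K(v,u)=(1-v)^2+\hat{\mathbb E}(r-f_{v,u})^2+\lambda L\|u\|^{2/L}.$$

**Lemma A.1.** *Every value $K(v,u)$ is the objective $J$ of some network. Conversely, for every network $f$ there is a pair $(v,u)$ such that*

$$J(f)\ge K(v,u)+(f(g)-v)^2+\hat{\mathbb E}(f-f_{v,u})^2.$$

*Proof.* On the cube, $d_i(z)$ is $z_i$ or $1-z_i$. If $u\ne0$, then $f_{v,u}$ is computed by a chain of single neurons whose $L$ weight matrices each have norm $\|u\|^{1/L}$. If $u=0$, the output bias suffices.

Conversely, let $w_i$ be column $i$ of the first matrix $W_1$ of $f$, and put

$$u_i=\|w_i\|\prod_{l\ge2}\|W_l\|_F.$$

Then $\|u\|=\prod_l\|W_l\|_F$, and the AM–GM inequality gives $L\|u\|^{2/L}\le\sum_l\|W_l\|_F^2$. Since ReLU is 1-Lipschitz,

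$$|f(g)-f(z)|\le\|W_1(g-z)\|\prod_{l\ge2}\|W_l\|_F\le\langle u,d(z)\rangle.$$

Let $v$ be the projection of $f(g)$ onto $[0,1]$. Then

$$(1-f(g))^2\ge(1-v)^2+(f(g)-v)^2,$$

which handles the rewarded episode and the successful rollouts.

Either $v=0$ or $v\le f(g)$, and in both cases $0\le f_{v,u}(z)\le f(z)_+$. Hence

$$f(z)^2\ge f_{v,u}(z)^2+(f(z)-f_{v,u}(z))^2,$$

which handles the failed rollouts. Summing gives the lemma. ∎

*Claims 1 and 3.* For $\lambda>0$, the function $K$ is continuous and coercive. The lemma gives $\min J=\min K$ and claim 1.

The neuron $f_{1,\mathbf 1}$ equals $\mathbf 1(z=g)$. For $\lambda=0$, every minimizer is therefore exact on the sample. A rollout succeeds with probability at most $2^{-m}$, which gives claim 3.

*Claim 2.* Write $\chi_t=1-2e_t=(2b_t-1)\sigma_t$. The proof has four steps.

**1. A good event.** Let $\mathcal F=\{f_{v,u}:v\in[0,1],\ u\ge0,\ \|u\|\le2\sqrt n\}$. Its elements take values in $[0,1]$. Since $\|d(z)\|\le\sqrt n$, the contraction lemma bounds its Rademacher complexity by $(1+2n)/\sqrt N$. Multiplication by the sign $\chi_t$ does not change this complexity.

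For a class with values in $[-1,1]$, with probability at least $1-\delta'$, the uniform deviation is at most twice the Rademacher complexity plus $\sqrt{2\log(2/\delta')/N}$ (Shalev-Shwartz & Ben-David, 2014, Chapter 26). Also, $m\le n$, and each rollout succeeds with probability at most $1/4$.

Thus, with probability at least $1-\delta$, at least half of the rollouts fail and

$$|\hat{\mathbb E}f-\mathbb Ef|\le\varepsilon,\qquad|\hat{\mathbb E}[\chi_tf]-\mathbb E[\chi_tf]|\le\varepsilon\qquad(f\in\mathcal F,\ t\le m).\tag{3}$$

Fix a network $V$ as in the claim. Let $(v,u)$ be given by Lemma A.1, and write $f=f_{v,u}$. Then

$$K(v,u)\le\min K+\varepsilon^2,\qquad\hat{\mathbb E}(V-f)^2\le\varepsilon^2.\tag{4}$$

**2. The size of $u$.** Comparison with $f_{1,\mathbf 1}$ gives

$$K(v,u)\le\lambda Ln^{1/L}+\varepsilon^2\le1/32.$$

The penalty term then gives $\|u\|^2\le n(1+\varepsilon^2/(\lambda L))^L\le4n$, so $f\in\mathcal F$.

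The loss terms give $v\ge3/4$, and $f(z)\le1/4$ on some failed rollout. Hence $\sum_iu_i\ge1/2$. It follows that $\|u\|^2\ge1/(4n)$ and $u^*:=\max_iu_i\ge1/(2n)$.

Put $\mu=\lambda\|u\|^{2/L-2}$ and $B=\mu u^*$. The bounds on $u$ imply

$$\frac\lambda{4n}\le\mu\le n,\qquad B\ge\frac\lambda{8n^2}=200n\varepsilon.$$

**3. Approximate stationarity.** Let $p=\hat{\mathbb E}[f(z)d(z)]\in\mathbb R^n_{\ge0}$. We use the inequality $(x-y)_+^2\le x_+^2-2x_+y+y^2$ and the concavity of $x^{1/L}$. Whenever $u+\Delta\ge0$, they give

$$K(v,u+\Delta)\le K(v,u)-2\langle p-\mu u,\Delta\rangle+(n+\mu)\|\Delta\|^2.$$

Take $\Delta=(p-\mu u)/(n+\mu)$, for which $u+\Delta=(nu+p)/(n+\mu)\ge0$. By (4),

$$\|p-\mu u\|\le\sqrt{2n}\,\varepsilon\le B/100.\tag{5}$$

In particular, the mean value $\bar f=\hat{\mathbb E}f$ satisfies

$$\bar f\ge\max_ip_i\ge0.99B\ge198n\varepsilon.$$

**4. The sign of the gradient.** Fix $t$, and let $i$ be a coordinate with $d_i=e_t$. Then $\hat{\mathbb E}[\chi_tf]=\bar f-2p_i$. If $p_i\le\bar f/4$, this is at least $\bar f/2\ge4\varepsilon$.

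Otherwise, (5) gives $\mu u_i\ge\bar f/4-B/100\ge B/8$, so $u_i\ge1/(16n)$. Fix the noise and the other errors, and let $f^0$ and $f^1$ be the values of $f$ at $e_t=0$ and $e_t=1$. By monotonicity, this change increases $\langle u,d\rangle$ by at least $u_i$. As $f^0\le1$,

$$f^0-f^1\ge\min(f^0,u_i)\ge\frac{f^0}{16n}.$$

Therefore $\mathbb E[\chi_tf]=\tfrac12\mathbb E[f^0-f^1]\ge\mathbb Ef/(32n)$. By (3),

$$\hat{\mathbb E}[\chi_tf]\ge\frac{\bar f-\varepsilon}{32n}-\varepsilon\ge4\varepsilon.$$

In both cases, (4) and Cauchy–Schwarz give $(2b_t-1)G_t=\hat{\mathbb E}[\chi_tV]\ge3\varepsilon$.

It remains to compute such a network. The loss terms of $K$ are convex in $(v,u)$. Minimize them under $\|u\|\le R$, for $R$ on a grid of $[1/(2\sqrt n),2\sqrt n]$, and keep the pair with the smallest $K$. By step 2, this interval contains the norm of every minimizer. The penalty is Lipschitz on it with a polynomial constant, so a grid of polynomial size achieves accuracy $\varepsilon^2$. ∎

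### A.5 Proof of Proposition 5.1

The inverse model $a=b\oplus A^{-1}(z\oplus g)$ is affine over $\mathbb F_2$. There are fewer than $2^{m+1}$ affine hyperplanes, and each contains all $N$ outcomes with probability $2^{-N}$. The outcomes thus span the space, and determine this model, with the probability stated in claim 1.

For claim 2, the vectors $d_j=z_j\oplus g$ are independent, uniform and independent of $A$. Except with probability $N^42^{-m}$, no nonempty set of at most four of them sums to zero. Condition on such vectors and on $V$, and define

$$X(w)=\hat{\mathbb E}\big[V(z)(-1)^{\langle w,d(z)\rangle}\big].$$

For uniform $w\in\mathbb F_2^m$, the signs are 4-wise independent. So $\mathbb EX=0$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hölder's inequality gives $(\mathbb E|X|)^2\ge\mathbb EX^2/3$. If $X\not\equiv0$, Cauchy–Schwarz then gives

$$\Pr(X<0)\ge\frac{(\mathbb E|X|/2)^2}{\mathbb EX^2}\ge\frac1{12}.$$

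In all cases, $\Pr(X>0)\le11/12$.

We have $(2b_t-1)G_t=X(w_t)$, where $w_t$ is row $t$ of $A^{-1}$. These rows are distributed as independent uniform vectors conditioned on invertibility, an event of probability above $1/4$. The bound follows. ∎

## B Comparison with earlier work

The two families are due to Pinon et al. (2025a), building on Sun et al. (2019). Claim 3 of Theorem 4.1 uses their needle-in-a-haystack argument.

The algebra behind claim 1 of Theorem 4.2 is the self-adjointness of least squares. It also underlies compatible critics (Sutton et al., 2000) and the equivalence of regression and reweighting in off-policy evaluation (Duan et al., 2020; Uehara et al., 2020). Parr et al. (2008) identify linear value estimation with a linear *forward* model. Our identity instead compares it with an *inverse* model, queried at a goal that the rollouts may never reach. Claim 2 adapts the hardest one-dimensional subproblem argument of Donoho (1994).

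The Bayes relation between advantages and hindsight probabilities is the basis of Harutyunyan et al. (2019), who learn those probabilities explicitly. Theorem 4.3 shows that, under its assumptions, ordinary TD regression estimates them without such a model.

The passage from weight decay to a product of norms is standard (Neyshabur et al., 2015). Ergen & Pilanci (2021) describe optimal deep ReLU networks for special data, such as rank-one inputs. Lemma A.1 uses a different structure: arbitrary binary inputs with a single rewarded point.

## References

- D. Banerjee, A. Gopalan. Bad values but good behavior: learning highly misspecified bandits and MDPs. arXiv:2310.09358, 2023.
- M. Bastankhah, G. Liu, D. Arumugam, T. Griffiths, B. Eysenbach. Demystifying the mechanisms behind emergent exploration in goal-conditioned RL. arXiv:2510.14129, 2025.
- D. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 1994.
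- Y. Duan, Z. Jia, M. Wang. Minimax-optimal off-policy evaluation with linear function approximation. ICML, 2020.
- T. Ergen, M. Pilanci. Revealing the structure of deep neural networks via convex duality. ICML, 2021.
- A. Harutyunyan et al. Hindsight credit assignment. NeurIPS, 2019.
- B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. COLT, 2015.
- R. Parr, L. Li, G. Taylor, C. Painter-Wakefield, M. Littman. An analysis of linear models, linear value-function approximation, and feature selection for reinforcement learning. ICML, 2008.
- B. Pinon, R. Jungers, J.-C. Delvenne. A limitation on black-box dynamics approaches to reinforcement learning. TMLR, 2025a.
- B. Pinon, R. Jungers, J.-C. Delvenne. Theoretical barriers in Bellman-based reinforcement learning. arXiv:2502.11968, 2025b.
- N. Razin et al. What makes a reward model a good teacher? An optimization perspective. arXiv:2503.15477, 2025.
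- S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
- S. Shang, H. Strauss, S. Wei, S. Arora, N. Razin. When errors can be beneficial: a categorization of imperfect rewards for policy gradient. arXiv:2604.25872, 2026.
- W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. COLT, 2019.
- R. Sutton, D. McAllester, S. Singh, Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. NeurIPS, 2000.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- M. Uehara, J. Huang, N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. ICML, 2020.
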